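\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,sectsty}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allsectionsfont{\sffamily}
\newtheorem{theorem}{\bfseries\sffamily Theorem}
\newtheorem{proposition}{\bfseries\sffamily Proposition}
\newtheorem{corollary}{\bfseries\sffamily Corollary}
\newtheorem{lemma}{\bfseries\sffamily Lemma}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ovp}{\overline{\theta}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\CS}{\mathit{CS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\bfseries\sffamily The Limits of Price Discrimination\\ with Concave Profit Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We fix an aggregate demand with bounded values and ask what third-degree price discrimination can achieve when marginal cost is constant and every segment's profit is concave in price. Allowing a continuum of segments and arbitrary tie-breaking, we give explicit formulas for the attainable pairs of profit and consumer surplus, and of profit and output. When the segments share a choke price, there is a finest concave segmentation. It is efficient and earns exactly twice the profit of a uniformly random price. In this case the least attainable consumer surplus is strictly increasing in profit. Moreover, welfare and output must rise whenever the relative profit gain exceeds a sharp threshold that depends only on the cost, the uniform price and the choke price. The characterization also covers distinct choke prices, and connects the half approximation of Bergemann, Castro and Weintraub to the surplus triangle of Bergemann, Brooks and Morris.
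\end{abstract}

\medskip
\noindent\textit{JEL Classification:} D42, D82, D83.

\section{Introduction}

\subsection{Motivation and Results}

Two results give very different pictures of what a monopolist can do with information about consumers. \citet{bbm} fix the aggregate demand and allow every segmentation. They find that any division of surplus can occur, as long as consumers get at least zero, the seller gets at least the uniform-price profit, and the total is feasible. \citet{bcw} require each segment to have a concave profit function on a common bounded interval of prices. They find that discrimination can at most double profit.

The second result shows that concavity cuts into the surplus triangle of the first. We ask what is left of the triangle for a given aggregate demand. Concave profit is the usual justification for pricing by first-order conditions, so the answer also says which outcomes are compatible with that classical approach.

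Our main contribution is a complete answer to this question. Throughout, values are bounded and marginal cost is constant. We allow a continuum of segments and any choice among optimal prices. Normalize cost to $0$ and the highest value to $1$, and let $\pi$ be the aggregate profit function. Suppose first that all segment profit functions, and hence $\pi$, are concave on $[0,1]$.

Theorem \ref{thm:finest} shows that there is a finest concave segmentation, of which every other is a garbling. Its segments have triangular profit functions, it serves every consumer, and it earns $2\int_0^1\pi(p)\,dp$. \citet{bcw} prove that a uniformly random price earns at least half of the discriminating profit. Their inequality is therefore attained in \emph{every} concave aggregate market.

Theorem \ref{thm:main}, the main result, gives the exact range of welfare and of output at each level of profit. The worst outcomes come from an explicit one-parameter family of segmentations. Concavity turns out to favor consumers. Their best outcome in the surplus triangle survives. Their worst outcome is strictly positive unless the choke price is an optimal uniform price, and it \emph{improves} as the seller earns more (Corollary \ref{cor:common}).

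Theorem \ref{thm:test} turns this alignment into a test that does not require knowledge of the demand curves. Let $p_u$ be an optimal uniform price, and let $\Pi^U$ and $\Pi^\star$ be the profits without and with discrimination. The change in welfare is at least
\[
\Pi^U\,\ln\frac{p_u}{2-\Pi^\star/\Pi^U}.
\]
Welfare must therefore rise if $\Pi^\star/\Pi^U>2-p_u$. The same is true of output, and a higher threshold applies to consumer surplus. All three thresholds are sharp.

We then examine the role of the assumptions. If $\pi$ is strictly concave, finitely many strictly concave segments approximate every attainable outcome, so neither the continuum nor tie-breaking drives the characterization (Proposition \ref{prop:finite}). Common support does matter. We prove Theorems \ref{thm:finest} and \ref{thm:main} for segments that are concave up to their own choke prices, which may lie anywhere in an interval $[\tau,1]$. For $\tau>0$ the worst-case profit ratio of uniform pricing is exactly $1/(2+\ln(1/\tau))$. For $\tau=0$ and concave $\pi$ the whole surplus triangle reappears (Propositions \ref{prop:ratio} and \ref{prop:zero}).

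\subsection{Related Literature}

The classical literature, from \citet{pigou} and \citet{robinson} to \citet{schmalensee} and \citet{varian}, takes the segments as given. It shows that welfare can rise only if output does. \citet{acv} and \citet{cowan} sign the effects on welfare and consumer surplus by comparing the curvatures of the segment demands. \citet{malueg} and \citet{ms} bound the sizes of the welfare and profit effects. Our test uses the profit gain in place of information about curvature.

Closest to our work are \citet{bcw} and \citet{bbm}. From the former we take the model and the triangular profit functions. They use triangles as lower bounds, adapting an argument of \citet{dry}, and the inequality $\Pi^\star\le2\int_0^1\pi$ is their Proposition 1. They do not fix the aggregate demand or study consumers. From the latter we take the question of attainable surplus and the idea of building segments in which the seller is indifferent among many prices. Their extremal markets do not in general have concave profit on the common interval. We therefore need a different decomposition, as well as a new bound on deadweight loss.

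\citet{fhs} also study endogenous segmentation with concave revenue. They fix a family of demand curves and characterize when more information always raises, or always lowers, weighted surplus. We fix only the aggregate demand and find the whole attainable set. Theorem \ref{thm:finest} links the two approaches, since it shows that concavity by itself acts as residual uncertainty about values. In the common support case our extremal segments pool at most two underlying types, as in the pairwise signals of \citet{kcw}.

Other recent papers modify the surplus triangle through price regulation \citep{msx}, privacy constraints \citep{fjmm}, or uncertainty about the aggregate market \citep{tekdir}. \citet{tv} derive sharp bounds on the change in consumer surplus from the price and quantity in every segment, without shape restrictions. Theorem \ref{thm:test} assumes concavity and a known common choke price, and needs no segment-level data.

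Three of our tools are classical: the representation of a concave function as a mixture of triangles \citep{bp}, the comparison of integrals by single crossing \citep{kn}, and the inequality of \citet{steffensen}. We prove the versions that we use.

\section{Model}

A monopolist with constant marginal cost $c$ sells to unit-demand consumers whose values are at most $\ovp$. We count only consumers with values above $c$, and measure values and prices by $(p-c)/(\ovp-c)$. Cost is then zero and values lie in $(0,1]$.

A \emph{market} is a probability distribution $G$ on $(0,1]$. Its demand and profit functions are
\[
D_G(p)\triangleq G([p,1]),\qquad \pi_G(p)\triangleq pD_G(p).
\]
Its \emph{choke price} $\theta_G$ is the largest point of its support. Let $f_G$ be the density of its absolutely continuous part, so that $\pi_G'(x)=D_G(x)-xf_G(x)$ almost everywhere (a.e.). For $0\le x<x'\le1$,
\begin{equation}\label{eq:increment}
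x'G((x',1])-xG((x,1])=\int_x^{x'}D_G-\int_{(x,x']}v\,G(dv)\le\int_x^{x'}\pi_G'.
\end{equation}
Suppose that $\pi_G$ is concave on $[0,a]$. Since $D_G$ is left-continuous, $\pi_G$ is then continuous on $[0,a]$, and $G$ is absolutely continuous on $(0,a)$. In this case $\pi_G'$ denotes the right derivative on $[0,a)$.

Fix $\tau\in[0,1]$. A market $G$ is \emph{$\tau$-concave} if $\theta_G\ge\tau$ and $\pi_G$ is concave on $[0,\theta_G]$. For such a market we set $\pi_G'=0$ on $[\theta_G,1]$. The leading case is $\tau=1$, in which profit is concave on all of $[0,1]$. This is the hypothesis of Theorem 1 of \citet{bcw}, and we follow them in calling it \emph{common support}. It does not require a positive density everywhere.

The aggregate market is $F$, and we write $D,\pi,f$ for $D_F,\pi_F,f_F$. A \emph{$\tau$-concave segmentation} is a measurable family of $\tau$-concave markets $F_k$, with a probability measure $\alpha$ on the indices, such that $\int F_k\,\alpha(dk)=F$. We use the subscript $k$ in place of $F_k$. Mixtures preserve concavity on $[0,\tau]$, so we assume throughout that
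\begin{equation}\label{eq:standing}
\pi\text{ is concave on }[0,\tau].
\end{equation}
By Theorem \ref{thm:finest}, this condition is also sufficient for a $\tau$-concave segmentation to exist.

An \emph{outcome} consists of a $\tau$-concave segmentation and a measurable choice of prices $p_k\in\arg\max_p\pi_k(p)$. Its profit, output and welfare are
\[
\Pi^\star=\int\pi_k(p_k)\,\alpha(dk),\qquad
Q=\int D_k(p_k)\,\alpha(dk),\qquad
W=\int\!\!\int_{[p_k,1]}v\,F_k(dv)\,\alpha(dk).
\]
Consumer surplus is $\CS=W-\Pi^\star$. The efficient surplus is $\Wb=\int v\,F(dv)$, and $\Wb-W$ is the deadweight loss. Finally, $p_u$ is any maximizer of $\pi$, and $\Pi^U,Q^U,W^U,\CS^U$ are the corresponding quantities when everyone is charged $p_u$.

\section{The Finest Concave Segmentation}

Our constructions use a single family of markets. Let $M(x)\triangleq\max\{x,\tau\}$, so that $M\equiv1$ under common support. For $0<s\le t\le1$, the \emph{trapezoid} $E_{s,t}$ is the market with profit function
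\[
\pi_{s,t}(p)\triangleq
\begin{cases}
p, & p\le s,\\
s, & s\le p\le t,\\
s\,(\tau-p)/(\tau-t), & t<p<\tau,\\
0, & p>t\text{ and }p\ge\tau.
\end{cases}
\]
The function $\pi_{s,t}(p)/p$ is nonincreasing, left-continuous and equal to one near zero, so it is a demand function. The market is $\tau$-concave with choke price $M(t)$, and its set of optimal prices is $[s,t]$. It has no values below $s$ and has density $s/x^2$ on $(s,t)$. Hence a price $p\in[s,t]$ produces
\begin{equation}\label{eq:traploss}
\text{deadweight loss }s\ln(p/s)\qquad\text{and}\qquad\text{lost output }1-s/p.
\end{equation}
We call $E_t\triangleq E_{t,t}$ the \emph{triangle} with peak $t$. For $t\ge\tau$ it is the point mass at $t$.

To decompose a market we look at the tangents to its profit function. For any market $G$ with $\pi_G$ concave on $[0,\tau]$, define
\[
H_G(x)\triangleq
\begin{cases}
\bigl(\pi_G(x)+(\tau-x)\pi_G'(x)\bigr)/\tau, & 0\le x<\tau,\\
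G((x,1]), & \tau\le x\le1.
\end{cases}
\]
We write $H=H_F$. Under common support, $H(x)$ is the height at the choke price of the tangent to $\pi$ at $x$. Substituting $\pi_G'=D_G-xf_G$ gives
\begin{equation}\label{eq:density}
M(x)\bigl(H_G(x)-\pi_G'(x)\bigr)=x^2f_G(x)\quad\text{a.e.}
\end{equation}
For a trapezoid, the definition gives
\begin{equation}\label{eq:trapH}
H_{E_{s,t}}(x)=\1\{x<s\}+\frac{s}{M(x)}\,\1\{s\le x<t\},\qquad 0<x\le1.
\end{equation}

\begin{lemma}[\textbf{Tangent representation}]\label{lem:H}
Consider markets $G$ with $\pi_G$ concave on $[0,\tau]$.
\begin{enumerate}
\item[(i)] There is a probability distribution $\lambda_G$ on $(0,1]$ with $H_G(x)=\lambda_G((x,1])$. Moreover, $H_G-\pi_G'$ is nondecreasing on $[0,\tau)$.
\item[(ii)] The map $G\mapsto H_G$ is injective and commutes with mixtures.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $H_G$ is right-continuous, with $H_G(0)=D_G(0+)=1$ and $H_G(1)=0$. For $x<x'<\tau$, concavity gives
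\[
\pi_G(x)+(\tau-x)\pi_G'(x)\ \ge\ \pi_G(x')+(\tau-x')\pi_G'(x')\ \ge\ \pi_G(\tau)\ \ge\ \tau H_G(\tau).
\]
Since $H_G$ is also nonincreasing on $[\tau,1]$, it is nonincreasing on $[0,1]$. On $[0,\tau)$ we have $\tau(H_G-\pi_G')=\pi_G-x\pi_G'$. This is the height at zero of the tangent at $x$, which is nondecreasing in $x$ by concavity.

(ii) On $[0,\tau)$, the function $\pi_G(x)/(\tau-x)$ is locally Lipschitz, vanishes at zero, and has derivative $\tau H_G(x)/(\tau-x)^2$ a.e. Hence $H_G$ determines $G((x,1])$ for $x<\tau$. It does so by definition for $x\ge\tau$. Finally, $\pi_G(x)$ and $G((x,1])$ commute with mixtures. So does $\pi_G'(x)$ for $x<\tau$, by monotone convergence of difference quotients.
\end{proof}

\begin{theorem}[\textbf{Finest concave segmentation}]\label{thm:finest}
Suppose that $\pi$ is concave on $[0,\tau]$, and let $\lambda=\lambda_F$.
\begin{enumerate}
\item[(i)] The distribution $\lambda$ is the only one for which $F=\int E_t\,\lambda(dt)$. Every $\tau$-concave segmentation of $F$ is a garbling of this segmentation into triangles.
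\item[(ii)] The segmentation into triangles serves every consumer. It maximizes profit among $\tau$-concave segmentations, and its profit is
\begin{equation}\label{eq:maxprofit}
\int_0^1H=\frac2\tau\int_0^\tau\pi(p)\,dp+\int_\tau^1\frac{\pi(p)}{p}\,dp,
\end{equation}
where the first term is zero if $\tau=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:trapH}, $H_{E_t}(x)=\1\{x<t\}$. By Lemma \ref{lem:H}, a mixture $\int E_t\,\nu(dt)$ therefore equals $G$ if and only if $\nu=\lambda_G$. Now take any $\tau$-concave segmentation. Draw $k$ from $\alpha$, then $t$ from $\lambda_k$, and then $v$ from $E_t$. Given $k$, the value has law $F_k$. The peak $t$ has law $\int\lambda_k\,\alpha(dk)=\lambda$, and $k$ is independent of $v$ given $t$. Thus $k$ is a garbling of $t$.

(ii) The only optimal price in $E_t$ is $t$, and everyone buys at that price. Profit is therefore $\int t\,\lambda(dt)=\int_0^1H$. In any other $\tau$-concave segmentation, $\max_p\pi_k(p)\le\int t\,\lambda_k(dt)$, and averaging over $k$ proves maximality. Integration by parts gives $\int_0^\tau(\tau-x)\pi'(x)\,dx=\int_0^\tau\pi$, which yields \eqref{eq:maxprofit}.
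\end{proof}

Concavity is thus a limit on what the seller can know. Each consumer has a latent peak $t$, whose distribution is identified by aggregate demand, and a concave segmentation reveals nothing about her value beyond $t$. Under common support, the smallest profit ratio $\Pi^U/\Pi^\star$ in a given aggregate market is exactly $\max_p\pi(p)\big/\bigl(2\int_0^1\pi\bigr)$.

\section{Attainable Outcomes}

\subsection{Marginal Profit Profiles}

The profit of a segmentation, and the worst deadweight loss it can cause, are governed by one function of price. Define the \emph{profile} of a $\tau$-concave segmentation by
\[
\phi(x)\triangleq\int\bigl(\pi_k'(x)\bigr)^+\,\alpha(dk).
\]
It is the marginal value to a discriminating seller of relaxing a price cap at $x$.

Let $L$ be the smallest nonnegative, nonincreasing, right-continuous function with $L\ge\pi'$ a.e. Explicitly,
\[
L(x)\triangleq\esssup_{x<y<1}\bigl(\pi'(y)\bigr)^+\quad(x<1),\qquad L(1)\triangleq0.
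\]
If $\pi$ is concave on $[0,1]$, then $L=(\pi')^+$. In general, $L=\max\{\pi',L(\tau)\}$ on $[0,\tau)$. Equation \eqref{eq:density} and Lemma \ref{lem:H} give $L\le H$. Taking $x=0$ and $x'\downarrow0$ in \eqref{eq:increment} then gives $L(0)=1$.

Call a function $\phi$ on $[0,1]$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\begin{gathered}
\phi\text{ is nonincreasing and right-continuous},\qquad L\le\phi\le H,\\
\text{and }\phi-\pi'\text{ is nondecreasing on }[0,\tau).
\end{gathered}
\end{equation}
For admissible $\phi$, set
\[
\Lambda(\phi)\triangleq\int_0^1\frac{M(x)}{x}\bigl(H(x)-\phi(x)\bigr)dx,\qquad
\Gamma(\phi)\triangleq\int_0^1\frac{M(x)}{x^2}\bigl(H(x)-\phi(x)\bigr)dx.
\]
Both are finite, because $0\le M(H-\phi)\le x^2f$ a.e.\ by \eqref{eq:density}.

\begin{proposition}[\textbf{Characterization of profiles}]\label{prop:profile}
Suppose that $\pi$ is concave on $[0,\tau]$.
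\begin{enumerate}
\item[(i)] In every outcome the profile $\phi$ is admissible, and
\[
\Pi^\star=\int_0^1\phi,\qquad 0\le\Wb-W\le\Lambda(\phi),\qquad 0\le1-Q\le\Gamma(\phi).
\]
\item[(ii)] Every admissible $\phi$ is the profile of a segmentation of $F$ into trapezoids. In this segmentation, optimal prices can be chosen to give any deadweight loss in $[0,\Lambda(\phi)]$, or any lost output in $[0,\Gamma(\phi)]$. One choice attains both upper ends.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Each $(\pi_k')^+$ is nonincreasing and right-continuous. It is at most $H_k$ by \eqref{eq:density}, and its integral is $\max_p\pi_k(p)$. Averaging over $k$ shows that $\phi$ is nonincreasing and right-continuous, that $\phi\le H$, and that $\Pi^\star=\int_0^1\phi$.

The only possible jump of $\pi_k$ is downward, so $\pi_k(x')-\pi_k(x)\le\int_x^{x'}(\pi_k')^+$ for $x<x'$. Averaging and differentiating gives $\pi'\le\phi$ a.e., and hence $L\le\phi$. On $[0,\tau)$ we have $\phi-\pi'=\int(-\pi_k')^+\,\alpha(dk)$, which is nondecreasing. Thus $\phi$ is admissible.

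The consumers excluded in segment $k$ are those with values below $p_k\le\theta_k$. They have density $f_k(x)\1\{x<p_k\}$. Since $\pi_k'\ge0$ below $p_k$, equation \eqref{eq:density} gives
\[
x^2f_k(x)\,\1\{x<p_k\}\le M(x)\Bigl(H_k(x)-\bigl(\pi_k'(x)\bigr)^+\Bigr)\quad\text{a.e.}
\]
Dividing by $x$ or by $x^2$, and integrating over $x$ and $k$, gives the two bounds.

(ii) We first find the distributions of the left and right corners of the trapezoids, and then match them by rank. Since $\phi(0)=1$ and $\phi(1)=0$, there is a probability distribution $\mu$ on $(0,1]$ with $\phi(x)=\mu((x,1])$. Define
\[
I(x)\triangleq\int_{(0,x]}s\,\mu(ds)=\int_0^x\phi-x\phi(x),\qquad
J(x)\triangleq I(x)-M(x)\bigl(H(x)-\phi(x)\bigr).
\]
Both functions are right-continuous, vanish at $0$, and equal $P\triangleq\int_0^1\phi>0$ at $1$. Also $I$ is nondecreasing and $J\le I$.

We claim that $J$ is nondecreasing. For $x<\tau$, substituting the definition of $H$ gives
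\[
J(x)=\int_0^x(\phi-\pi')+(\tau-x)\bigl(\phi(x)-\pi'(x)\bigr)=\int_0^\tau(\phi-\pi')\bigl(\min\{y,x\}\bigr)\,dy.
\]
By \eqref{eq:adm}, this is nondecreasing in $x$ and at most $\int_0^\tau\phi-\pi(\tau)$. For $x\ge\tau$,
\[
J(x)=\int_0^x\phi-xF((x,1]).
\]
This is at least $\int_0^\tau\phi-\pi(\tau)$ at $x=\tau$. It is nondecreasing by \eqref{eq:increment}, since $\phi\ge\pi'$ a.e. The claim follows.

Index the segments by $y\in(0,P]$, and set
\[
s(y)\triangleq\min\{x:I(x)\ge y\},\qquad t(y)\triangleq\min\{x:J(x)\ge y\},\qquad \alpha(dy)\triangleq\frac{dy}{s(y)}.
\]
Then $0<s(y)\le t(y)\le1$. The image of Lebesgue measure under $s(\cdot)$ is $s\,\mu(ds)$. Hence $\alpha$ is a probability measure under which $s(y)$ has law $\mu$. Furthermore,
\begin{equation}\label{eq:cover}
\int_0^P\1\{s(y)\le x<t(y)\}\,dy=I(x)-J(x)=M(x)\bigl(H(x)-\phi(x)\bigr).
\end{equation}
Let segment $y$ be $E_{s(y),t(y)}$. By \eqref{eq:trapH} and \eqref{eq:cover},
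\[
\int H_{E_{s(y),t(y)}}(x)\,\alpha(dy)=\phi(x)+\bigl(H(x)-\phi(x)\bigr)=H(x).
\]
By Lemma \ref{lem:H}, these segments average to $F$. Their profile is $\phi$, because $(\pi_{s,t}'(x))^+=\1\{x<s\}$.

For $\rho\in[0,1]$, charge segment $y$ the optimal price $p(y)=s(y)^{1-\rho}t(y)^\rho$. By \eqref{eq:traploss}, \eqref{eq:cover} and Tonelli's theorem,
\[
\Wb-W=\rho\int_0^P\!\!\int_{s(y)}^{t(y)}\frac{dx}{x}\,dy=\rho\Lambda(\phi),\qquad
1-Q=\int_0^P\!\!\int_{s(y)}^{p(y)}\frac{dx}{x^2}\,dy.
\]
The last expression is $0$ at $\rho=0$ and $\Gamma(\phi)$ at $\rho=1$. It is continuous in $\rho$ by dominated convergence.
\end{proof}

\subsection{The Surplus Set}

It remains to maximize $\Lambda$ and $\Gamma$ over admissible profiles with a given integral. The weights $M(x)/x$ and $M(x)/x^2$ are nonincreasing, so the profile should be as flat as its bounds permit. For $b\in[0,1]$, define
\begin{equation}\label{eq:phib}
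\phi_b(x)\triangleq\max\bigl\{L(x),\min\{b,H(x)\}\bigr\},\qquad \Pi_b\triangleq\int_0^1\phi_b.
\end{equation}
The profit $\Pi_b$ is continuous and nondecreasing in $b$, with $\Pi_0=\int_0^1L$ and $\Pi_1=\int_0^1H$.

\begin{theorem}[\textbf{Limits of concave price discrimination}]\label{thm:main}
Suppose that $\pi$ is concave on $[0,\tau]$. The profits attainable by $\tau$-concave segmentations of $F$ form the interval $[\Pi_0,\Pi_1]$. Among outcomes with profit $\Pi_b$, the attainable levels of welfare and of output are, respectively, exactly
\[
\bigl[\,\Wb-\Lambda(\phi_b),\ \Wb\,\bigr]\qquad\text{and}\qquad\bigl[\,1-\Gamma(\phi_b),\ 1\,\bigr].
\]
A single outcome attains both lower ends.
\end{theorem}

\begin{proof}
The function $\phi_b$ is nonincreasing and right-continuous, and it lies between $L$ and $H$. On $[0,\tau)$,
\[
\phi_b-\pi'=\max\bigl\{0,\ L(\tau)-\pi',\ \min\{b-\pi',\,H-\pi'\}\bigr\},
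\]
which is nondecreasing by \eqref{eq:standing} and Lemma \ref{lem:H}. Hence $\phi_b$ is admissible, and Proposition \ref{prop:profile}(ii) provides all the outcomes claimed.

Conversely, take an outcome with profile $\phi$. Since $L\le\phi\le H$, its profit lies in $[\Pi_0,\Pi_1]$. Let $b$ be any parameter with $\Pi^\star=\Pi_b$, so that $\int_0^1(\phi-\phi_b)=0$. Let $x_0$ be the smallest $x$ with $\phi(x)\le b$. Then
\[
\phi\ge\max\{L,b\}\ge\phi_b\ \text{ on }[0,x_0),\qquad
\phi\le\min\{b,H\}\le\phi_b\ \text{ on }[x_0,1].
\]
If $x_0=0$, then $\phi=\phi_b$ a.e. Otherwise, for $w(x)=M(x)/x$ or $w(x)=M(x)/x^2$,
\[
\int_0^1(\phi-\phi_b)\,w=\int_0^1\bigl(\phi(x)-\phi_b(x)\bigr)\bigl(w(x)-w(x_0)\bigr)dx\ge0.
\]
In both cases $\Lambda(\phi)\le\Lambda(\phi_b)$ and $\Gamma(\phi)\le\Gamma(\phi_b)$. Proposition \ref{prop:profile}(i) completes the proof.
\end{proof}

The worst outcomes have a simple form under common support when $\pi$ is smooth and strictly concave. The share $b$ of consumers with the highest peaks is sorted into triangles. Everyone else is placed in a trapezoid whose flat part contains the price at which $\pi'=b$. The seller then charges the top of each flat part.

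\section{Common Support}

In this section $\tau=1$. Thus $\pi$ is concave on $[0,1]$, $L=(\pi')^+$, and $H(x)=\pi(x)+(1-x)\pi'(x)$ for $x<1$.

\subsection{Bounds for a Given Aggregate Demand}

\begin{corollary}[\textbf{Profit and consumer surplus}]\label{cor:common}
Let $\tau=1$ and let $\pi$ be concave on $[0,1]$.
\begin{enumerate}
\item[(i)] Profit ranges over $[\Pi^U,\,2\int_0^1\pi]$.
\item[(ii)] The least consumer surplus compatible with a given profit is strictly increasing in that profit.
\item[(iii)] The largest consumer surplus is $\Wb-\Pi^U$. The smallest consumer surplus, welfare and output are
\[
\CS_{\min}=\int_{p_u}^1|\pi'(x)|\,\frac{1-x}{x}\,dx,\qquad
\Pi^U+\CS_{\min},\qquad
D(1)+\int_{p_u}^1\frac{|\pi'(x)|}{x^2}\,dx.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from $\int_0^1(\pi')^+=\Pi^U$ and \eqref{eq:maxprofit}. The least consumer surplus at profit $\Pi_b$ is
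\[
\Wb-\Lambda(\phi_b)-\Pi_b=\Wb-\Pi_1-\int_0^1\frac{1-x}{x}\bigl(H(x)-\phi_b(x)\bigr)dx.
\]
If $\Pi_{b'}>\Pi_b$, then $\phi_{b'}\ge\phi_b$, with strict inequality on a set of positive measure. This proves (ii).

All the extremes in (iii) therefore occur at $b=0$. The profile $\phi_0$ equals $\pi'$ below $p_u$ and zero above it. By \eqref{eq:density}, the parts of $\Lambda(\phi_0)$ and $\Gamma(\phi_0)$ over $(0,p_u)$ are $\Wb-W^U$ and $1-Q^U$. The smallest welfare and output are thus
\[
W^U-\int_{p_u}^1\frac{H(x)}{x}\,dx\qquad\text{and}\qquad Q^U-\int_{p_u}^1\frac{H(x)}{x^2}\,dx.
\]
For the first, use $W^U=\Pi^U+\int_{p_u}^1D$ and $H/x=D+\pi'(1-x)/x$. For the second, use $Q^U=D(1)+\int_{p_u}^1f$ and $H/x^2=f+\pi'/x^2$.
\end{proof}

Part (ii) has a direct explanation. A consumer is excluded only if she is charged more than her peak. The seller does this only when he cannot tell her apart from consumers with higher peaks. The same lack of information also costs him profit, so a high profit leaves little room for exclusion.

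As an illustration, take linear demand $D(p)=1-p$. Then $H(x)=(1-x)^2$, and $\phi_b$ equals $b$ between $(1-b)/2$ and $1-\sqrt b$. Writing $b=\beta^2$ and integrating,
\[
\Pi_b=\frac14+\frac{\beta^2}{2}-\frac{2\beta^3}{3}+\frac{\beta^4}{4},\qquad
\Lambda(\phi_b)=(1-\beta^2)\ln\frac{2}{1+\beta}-\frac{(1-\beta)^2}{2}.
\]
Figure \ref{fig:linear} shows the attainable set. Discrimination raises profit by at most one third. Consumer surplus, which is $1/8$ under uniform pricing, cannot fall below $3/4-\ln2\approx0.057$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=26cm,y=20cm,>=stealth]
\draw[->] (0,0.22)--(0.285,0.22) node[right]{$\CS$};
\draw[->] (0,0.22)--(0,0.53) node[above]{$\Pi^\star$};
\draw[dashed] (0,0.5)--(0.25,0.25)--(0,0.25);
\filldraw[fill=black!15,thick]
 plot[smooth] coordinates {(0.0569,0.25) (0.0645,0.2651) (0.0867,0.2937) (0.1188,0.3184) (0.1510,0.3311) (0.1667,0.3333)}
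 --(0.25,0.25)--cycle;
\fill (0.125,0.25) circle[radius=2pt] node[above]{\small uniform price};
\fill (0.1667,0.3333) circle[radius=2pt] node[above right]{\small finest segmentation};
\draw[dotted] (0,0.3333)--(0.1667,0.3333)--(0.1667,0.22);
\draw[dotted] (0.0569,0.25)--(0.0569,0.22);
\draw[dotted] (0.25,0.25)--(0.25,0.22);
\node[left] at (0,0.25){$1/4$};
\node[left] at (0,0.3333){$1/3$};
\node[left] at (0,0.5){$1/2$};
\node[below] at (0.0569,0.22){$3/4-\ln2$};
\node[below] at (0.1667,0.22){$1/6$};
\node[below] at (0.25,0.22){$1/4$};
\end{tikzpicture}
\caption{Linear aggregate demand. Unrestricted segmentations attain the dashed triangle. Concave segmentations with common support attain the shaded set.}
\label{fig:linear}
\end{figure}

\subsection{A Profit Test for Welfare}

Corollary \ref{cor:common} uses the whole aggregate demand curve. The next result needs only the normalized uniform price and the profits before and after discrimination.

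\begin{theorem}[\textbf{Large profit gains raise welfare}]\label{thm:test}
Let $\tau=1$. Consider any outcome and any optimal uniform price $p_u$, and let $z\triangleq2-\Pi^\star/\Pi^U$. Then $z\in(0,1]$ and
\begin{equation}\label{eq:test}
\frac{W-W^U}{\Pi^U}\ge\ln\frac{p_u}{z},\qquad
\frac{Q-Q^U}{\Pi^U}\ge\frac1z-\frac1{p_u},\qquad
\frac{\CS-\CS^U}{\Pi^U}\ge\ln\frac{p_u}{ze^{1-z}}.
\end{equation}
Hence welfare and output strictly rise if $z<p_u$, and consumer surplus strictly rises if $ze^{1-z}<p_u$. These thresholds are sharp. For every $0<z\le p_u\le1$, some aggregate market and outcome give equality throughout \eqref{eq:test}. For every $0<p_u<z\le1$, some aggregate market and outcome make all three quantities strictly fall.
\end{theorem}

\begin{proof}
Since $\pi$ is continuous and $\pi(0)=0$, we have $\Pi^U\le\Pi^\star\le2\int_0^1\pi<2\Pi^U$. Thus $z\in(0,1]$. Let $\phi$ be the profile, and put
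\[
\delta\triangleq\phi-(\pi')^+,\qquad g\triangleq H-(\pi')^+.
\]
Below $p_u$ we have $g=\pi-x\pi'\le\pi$, and above $p_u$ we have $g=\pi+(1-x)\pi'\le\pi$. Therefore
\[
0\le\delta\le g\le\Pi^U\ \text{ a.e.},\qquad \int_0^1\delta=\Pi^\star-\Pi^U=(1-z)\Pi^U.
\]
Let $w(x)=1/x$ for welfare and $w(x)=1/x^2$ for output. The function $\delta-\Pi^U\1\{x>z\}$ integrates to zero, and its product with $w(x)-w(z)$ is nonnegative. Hence $\int_0^1\delta w\ge\Pi^U\int_z^1w$.

By \eqref{eq:density}, the loss relative to efficient trade is $\int_0^{p_u}gw$ under uniform pricing. By Proposition \ref{prop:profile}(i), it is at most $\int_0^1(g-\delta)w$ under discrimination. The gain from discrimination is thus at least
\[
\int_0^1\delta w-\int_{p_u}^1gw\ \ge\ \Pi^U\int_z^1w-\Pi^U\int_{p_u}^1w\ =\ \Pi^U\int_z^{p_u}w.
\]
This proves the first two inequalities. Subtracting $1-z$ from the first gives the third.

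For sharpness, suppose first that $z\le p_u$, and take $F=E_{z,1}$. The price $p_u$ is optimal, and $\Pi^U=z$. The finest segmentation is efficient and earns $2\int_0^1\pi=z(2-z)$, as required. By \eqref{eq:traploss}, it raises welfare by $z\ln(p_u/z)$ and output by $1-z/p_u$. Hence \eqref{eq:test} holds with equality.

If $p_u<z$, take $F=E_{p_u,1}$. The uniform price $p_u$ is optimal and efficient. The profit $p_u(2-z)$ lies in $[\Pi_0,\Pi_1)=[p_u,\,p_u(2-p_u))$. It therefore equals $\Pi_b$ for some $b$ with $\Lambda(\phi_b)>0$ and $\Gamma(\phi_b)>0$. The worst outcome at this profit has strictly lower welfare and output than uniform pricing, and so strictly lower consumer surplus.
\end{proof}

In the original units, welfare and output must rise whenever
\[
\frac{\Pi^\star-\Pi^U}{\Pi^U}>\frac{\ovp-p_u}{\ovp-c}.
\]
Suppose, for example, that the uniform price is midway between cost and the choke price. Then a profit gain above $50\%$ implies that welfare has risen, and a gain above $77\%$ implies that consumer surplus has risen too.

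\subsection{Finitely Many Strictly Concave Segments}

Our constructions use a continuum of segments in which the seller is indifferent among prices. For a strictly concave aggregate market, both features can be removed at an arbitrarily small cost.

\begin{proposition}[\textbf{Approximation without ties}]\label{prop:finite}
Let $\tau=1$ and let $\pi$ be strictly concave on $[0,1]$. Every attainable triple $(\Pi^\star,W,Q)$ is a limit of triples attained by finite segmentations of $F$ in which each segment has a strictly concave profit function, support $[0,1]$, and a unique optimal price.
\end{proposition}

\begin{proof}
Fix an outcome and an integer $n\ge2$. Let $B_j=((j-1)/n,\,j/n]$ for $j=1,\dots,n$. Strict concavity makes $H$ strictly decreasing on $[0,1)$, so $\lambda(B_j)>0$. For $\eta\in[0,1/n]$, define the measures
\[
G_j\triangleq\Bigl(1-\frac1n-\eta\Bigr)\int_{\{k:\,p_k\in B_j\}}F_k\,\alpha(dk)+\frac1n\int_{B_j}E_t\,\lambda(dt)+\frac\eta n\,F.
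\]
They sum to $F$, and after normalization they form a segmentation. For $\eta>0$ each has a strictly concave profit function, and hence a unique optimal price. Each also has full support, since profit is linear on any gap in the support.

For $\eta=0$, the profit function of $G_j$ is strictly increasing to the left of $B_j$ and strictly decreasing to its right. The profit functions are continuous and converge uniformly as $\eta\downarrow0$. We can therefore choose $\eta>0$ so that, for every $j$, the optimal price of $G_j$ is within $1/n$ of $B_j$.

A share of at least $1-2/n$ of each original segment $k$, selected independently of value, now faces a price within $2/n$ of $p_k$. The remaining consumers have mass at most $2/n$. Profit, welfare and output in segment $k$ are continuous in the price on $[0,1]$ and bounded by one. Dominated convergence as $n\to\infty$ gives the result.
\end{proof}

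\section{Worst-Case Performance with Distinct Supports}

\citet{bcw} show that the profit guarantee of uniform pricing is $1/2$ with common support and zero when supports are unrestricted. Formula \eqref{eq:maxprofit} gives the exact guarantee between these cases.

\begin{proposition}[\textbf{Choke prices in a bounded range}]\label{prop:ratio}
Let $\tau\in(0,1]$. Over all aggregate markets and their $\tau$-concave segmentations,
\[
\inf\frac{\Pi^U}{\Pi^\star}=\frac{1}{2+\ln(1/\tau)}.
\]
The infimum is unchanged if only finite segmentations are allowed.
\end{proposition}

\begin{proof}
Substituting $\pi\le\Pi^U$ in \eqref{eq:maxprofit} gives $\Pi^\star\le(2+\ln(1/\tau))\Pi^U$. For the converse take $F=E_{\eps,1}$ with $\eps<\tau$. Then $\Pi^U=\eps$, and the finest segmentation earns $\eps\,(2-\eps/\tau+\ln(1/\tau))$. By \eqref{eq:trapH}, it consists of the triangle $E_\eps$ and of point masses in $[\tau,1]$. Round these point masses down to a finite grid that contains $\tau$ and has mesh at most $\eps^2$. The result is a finite $\tau$-concave segmentation of a new aggregate market. Uniform profit does not rise, and discriminating profit falls by at most $\eps^2$. Now let $\eps\downarrow0$.
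\end{proof}

When choke prices are unrestricted, the attainable set is again a triangle.

\begin{proposition}[\textbf{Unrestricted choke prices}]\label{prop:zero}
Let $\tau=0$ and let $F$ be any market. The attainable pairs $(\CS,\Pi^\star)$ are exactly those with
\[
\CS\ge0,\qquad \Pi^\star\ge\int_0^1L,\qquad \CS+\Pi^\star\le\Wb.
\]
If $\pi$ is concave on $[0,1]$, this is the full surplus triangle of \citet{bbm}.
\end{proposition}

\begin{proof}
Here $M(x)=x$ and $\int_0^1H=\Wb$, so $\Lambda(\phi_b)=\Wb-\Pi_b$. By Theorem \ref{thm:main}, welfare at profit $\Pi_b$ ranges over $[\Pi_b,\Wb]$. If $\pi$ is concave, then $\int_0^1L=\Pi^U$.
\end{proof}

For a concave aggregate market, therefore, concavity of each segment up to its own choke price does not restrict the division of surplus. The restrictions in Figure \ref{fig:linear} come from combining concavity with common support.

\section{Conclusion}

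We have determined the pairs of profit and welfare, and of profit and output, that concave segments can produce in a given aggregate market with bounded values. Under common support, concavity limits the seller's information to a latent one-dimensional type. This caps profit but leaves the consumer-optimal outcome available, and it makes a large enough profit gain proof of a welfare gain.

Our upper bounds rely on the monotonicity of each segment's marginal profit, and our constructions rely on segments whose profit is flat over an interval. Stronger shape restrictions, such as concave demand or a monotone hazard rate, rule out such segments. We leave the attainable sets for those classes open.

\end{document}
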